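# The Optimal Duration of Collision Resolution in Fully Loaded Multi-player Bandits with OR Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-player bandit model of Nisioti, Thomos, Bellalta and Jonsson, a player pulls a set of arms and earns the OR of their collision-free rewards. We determine how fast collisions can be resolved when this bit is all that a player observes. Consider $M$ anonymous, synchronized players and $M$ always-available arms, with no limit on simultaneous pulls. For every sufficiently small failure probability $\delta\ge 1/M$, we prove that $\Theta(\log(1/\delta)/\log\log(1/\delta))$ steps are necessary and sufficient. Separating all players takes $\Theta(\log M/\log\log M)$ steps. The lower bound covers every adaptive protocol and all arm availabilities. It also holds when players observe the individual rewards of a bounded number of pulls. In contrast, observing the individual rewards of unlimited pulls separates all players on always-available arms in $O(\log^* M)$ steps.

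## 1. Introduction

In a multi-player multi-armed bandit, $M$ players repeatedly choose among $K$ arms, and players who choose the same arm receive nothing from it. Before they can exploit the arms, or sample them free of interference, the players must move to distinct arms. In the *no-sensing* setting, they have only their rewards to guide them.

Nisioti et al. address this task by allowing several simultaneous pulls. In their collision resolution (CR) mechanism, a player keeps pulling a random set of arms until one of them pays, and then keeps that arm. Their main theorem bounds the probability that a player fails within a round of given duration. Their model defines the reward as the OR over the pulled arms, and they describe its feedback as strictly bandit. The mechanism, however, also reads which arm paid.

This raises the question that we study: *how short can a CR round be, over all protocols, and how does the answer depend on what a player sees of its pulls?* We focus on full load, $K=M$, with always-available arms and unlimited pulls. For $1/M\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant, we prove the following.

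| Feedback per step | Steps needed for failure probability $\delta$ |
|---|---|
| The OR of all pulls | $\Theta\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)$ |
| The ORs of $b$ groups of pulls, with $\log b\le(\log(1/\delta))^{1/4}$ | $\Theta\left(\frac{\log(1/\delta)}{\log b+\log\log(1/\delta)}\right)$ |
| The reward of every pull | $O(\log^*(1/\delta))$ |

Nisioti et al. analyze their mechanism as an AND-OR tree. We observe that their reward model makes *every* protocol with few feedback bits a shallow AND-OR circuit, whose inputs say which players are present. After a random restriction, such a circuit responds smoothly to the number of players. Successful collision resolution cannot be smooth, because the number of occupied arms must reach $K$ with $K$ players and then stop growing. For the matching upper bound we reverse the correspondence: the players become the gates of a circuit that computes their own assignment.

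## 2. Related Work

Separating and ranking players is a standard initial phase of bandit algorithms (Rosenski et al., 2016; Lugosi and Mehrabian, 2018; Shi et al., 2020; Huang et al., 2021). These procedures use single pulls and take time at least linear in $M$ at full load. Boursier and Perchet (2018) use deliberate collisions to send bits, as our protocols do.

The CR mechanism is a parallel peeling process. Jiang et al. (2013) show that peeling a random uniform hypergraph takes $\Theta(\log\log M)$ rounds at fixed loads below its threshold. Sason and Wiechman (2007) show, under a condition on degree-two nodes, that erasure decoding needs a number of iterations at least inversely proportional to the gap to capacity. Both results concern a fixed update rule. Our lower bound allows restarts, signalling and unlimited local computation. We know of no earlier tight bound for arbitrary protocols with OR feedback.

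Our main tool is the switching lemma of Håstad (1986), with Razborov's encoding proof as presented by Beame (1994). Beame and Håstad (1989) used switching to show that parity takes $\Omega(\log n/\log\log n)$ time on concurrent-write machines with polynomially many processors. Ajtai (1988) applied random restrictions to the pigeonhole principle. Our players know their number and need not compute any prescribed function. We also need a bound independent of $M$, which a union bound over gates cannot give. We therefore query the gates that fail to simplify, an idea from Impagliazzo et al. (2012) and Håstad (2014).

Our protocols use constant-depth addition (Chandra et al., 1984), sublogarithmic prefix sums (Cole and Vishkin, 1989) and bit-fixing routes on the hypercube (Leighton, 1992). Obtaining $\log^*$ time by giving the remaining contenders ever more resources is also an established idea (Matias and Vishkin, 1991; Lenzen and Wattenhofer, 2011). The difficulty particular to OR feedback is that a player observes $o(\log M)$ bits in total, too few to receive the address of an arm.

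## 3. Bandit model

There are $M$ players and $K\ge M$ arms. At step $i$, arm $k$ has availability $y_k(i)\sim\mathrm{Bernoulli}(\mu_k)$, independently of everything else. Each player pulls a set $A$ of arms, which may be empty. An arm $k\in A$ gives it the reward
$$r_k=y_k(i)\cdot\mathbf 1\{\text{no other player pulls }k\}.$$

We distinguish three kinds of feedback.

- Under **OR feedback**, the player observes $\bigvee_{k\in A}r_k$. This is the reward in equation (1) of Nisioti et al.
- Under **$b$-bit feedback**, it also chooses test sets $A_1,\dots,A_b\subseteq A$ and observes $\bigvee_{k\in A_c}r_k$ for each $c$. OR feedback is a case of $b=1$. Observing each of at most $D$ pulls is a case of $b=D$.
- Under **per-arm feedback**, it observes every $r_k$, $k\in A$, however large $A$ is.

The players start together and know $M$ and $K$. They are anonymous: all apply the same rule to their own observations and an i.i.d. private seed. After $t$ steps, each player names an arm or abstains. It *fails* if it abstains or if another player names the same arm. We write $p_f$ for the probability that a given player fails.

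Logarithms are to base 2, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1. Constants in asymptotic notation are absolute.

## 4. The limits of collision resolution

Consider a player who pulls only arm 1, which is always available. Suppose that each other player pulls arm 1 exactly when a private bit of its own equals one. The first player then observes the NOR of all these bits. Since a sender can pull many arms, many such gates can be evaluated in one step.

Thus an observation can depend on every player after a single step, and we cannot argue that information travels slowly. What remains limited is the depth of the computation.

**Theorem 4.1.** *Let $b,t\ge1$ be integers and put $\beta=(2bt)^{-170t}$. Assume that $M\ge1/\beta$ and $M\le K\le(1+\beta)M$. For any availabilities, every $t$-step protocol with $b$-bit feedback satisfies*
$$p_f\ge\beta,\qquad \mathbb P(\text{no player fails})\le2^{-t}.$$
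*This remains true if the players share a random seed.*

*Proof (Sketch; the full proof is in Appendix B).* We create $2M$ potential players and let a random half take part. With all other randomness fixed, the outcome is computed from the presence indicators by a circuit of depth $3t+1$ with $O(2^{bt}M)$ gates.

Lemma A.2 reveals most indicators and leaves every gate with a shallow decision tree. The expected number of named arms then has small second differences as a function of the number $n$ of players present. This function is at most $\min(n,K)$, so it must fall short near the corner $n=K$. The shortfall bounds the number of failures from below. □

The load condition matters. With a constant fraction of spare arms, the theorem gives only a constant lower bound on $t$. At full load, it applies with $b=D$ to the mechanism of Nisioti et al. and to every modification that keeps at most $D$ pulls per step.

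## 5. The CIRCUIT-CR algorithm

The players first form buckets of nearly equal size. A circuit can then count the surplus in every bucket, but we lack the time to tell a surplus player the address of a distant vacancy. We therefore arrange the buckets as a hypercube and compute a balancing flow along its edges. Each unit of flow on each edge is carried by a different player. That player needs just one bit from the circuit, which tells it whether to move.

**Algorithm 1** CIRCUIT-CR, for one player

1. Pull a uniformly random arm until rewarded, and then stay idle for the rest of the phase. The rewarding arm determines your bucket.
2. Find your rank in the bucket.
3. If your bucket and rank are assigned a gate of the public balancing circuit, evaluate it through collisions.
4. If it is an output gate with value one, join the neighboring bucket associated with it.
5. Find your rank again, and name the corresponding arm of your bucket.

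**Theorem 5.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $K=M$, let $\mu_k=1$ for all $k$, and assume that $1/M\le\delta\le\delta_0$ and $0\le\log b\le(\log(1/\delta))^{1/4}$. With $b$-bit feedback and unlimited pulls, the least number of steps that achieves $p_f\le\delta$ is*
$$\Theta\left(\frac{\log(1/\delta)}{\log b+\log\log(1/\delta)}\right).$$
*For $b=1$, OR feedback suffices. With OR feedback and $M\ge1/\delta_0$, the least number of steps after which all players succeed with probability at least $2/3$ is $\Theta(\log M/\log\log M)$.*

The proof is in Appendix C.

### 5.1. Per-arm feedback

A player who reads all arms separately can act as a coordinator, and the circuit obstruction disappears.

**Theorem 5.2.** *Let $K=M$, let $\mu_k=1$ for all $k$, and let $1/M\le\delta\le\delta_0$. With per-arm feedback and unlimited pulls, $p_f\le\delta$ is achievable in $O(\log^*(1/\delta))$ steps. In $O(\log^*M)$ steps, all players succeed with probability at least $1-M^{-2}$.*

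The proof is in Appendix D. Neither protocol uses shared randomness.

## 6. Discussion

We have determined, up to a constant factor, the duration of collision resolution with OR feedback at full load and with always-available arms. With unlimited pulls, seeing which arms paid reduces the time to separate all players from $\Theta(\log M/\log\log M)$ to $O(\log^*M)$. With a bounded number of pulls, it cannot beat the order of the OR lower bound.

The protocols serve to establish these limits and are not proposed for practical use. They pull many arms, signal through collisions, require always-available arms and have large constants. For $\mu_k<1$ we prove only the lower bound. We do not claim that the $\log^*$ bound is optimal.

## References

Ajtai, M. (1988). The complexity of the pigeonhole principle. *FOCS*.

Beame, P. (1994). A switching lemma primer. Technical report, University of Washington.

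Beame, P. and Håstad, J. (1989). Optimal bounds for decision problems on the CRCW PRAM. *Journal of the ACM*, 36(3).

Boursier, E. and Perchet, V. (2018). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. arXiv:1809.08151.

Chandra, A. K., Stockmeyer, L., and Vishkin, U. (1984). Constant depth reducibility. *SIAM Journal on Computing*, 13(2).

Cole, R. and Vishkin, U. (1989). Faster optimal parallel prefix sums and list ranking. *Information and Computation*, 81(3).

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *STOC*.

Håstad, J. (2014). On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43(5).

Huang, W., Combes, R., and Trinh, C. (2021). Towards optimal algorithms for multi-player bandits without collision sensing information. arXiv:2103.13059.

Impagliazzo, R., Matthews, W., and Paturi, R. (2012). A satisfiability algorithm for AC⁰. *SODA*.

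Jiang, J., Mitzenmacher, M., and Thaler, J. (2013). Parallel peeling algorithms. arXiv:1302.7014.

Leighton, F. T. (1992). *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann.

Lenzen, C. and Wattenhofer, R. (2011). Tight bounds for parallel randomized load balancing. *STOC*.

Lugosi, G. and Mehrabian, A. (2018). Multiplayer bandits without observing collision information. arXiv:1808.08416.

Matias, Y. and Vishkin, U. (1991). Converting high probability into nearly-constant time, with applications to parallel hashing. *STOC*.

Nisioti, E., Thomos, N., Bellalta, B., and Jonsson, A. Collision resolution in multi-player bandits without observing collision information. Manuscript.

Rosenski, J., Shamir, O., and Szlak, L. (2016). Multi-player bandits: A musical chairs approach. *ICML*.

Sason, I. and Wiechman, G. (2007). Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel. arXiv:0711.1056.

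Shi, C., Xiong, W., Shen, C., and Yang, J. (2020). Decentralized multi-player multi-armed bandits with no collision information. *AISTATS*.

## A. Useful Properties of AND-OR Circuits

A *DNF of width $w$* is an OR of terms, each an AND of at most $w$ literals. A *restriction* fixes some variables and leaves the others free. We write $\mathrm{DT}(f)$ for the least depth of a decision tree computing $f$, and $|x|$ for the number of ones in $x$.

The number of players is fixed exactly, so we need the switching lemma for restrictions with prescribed numbers of zeros and ones. The usual encoding proof gives this version, and we include it for completeness.

**Lemma A.1.** *Let $f$ be a DNF of width $w$. Let $\rho$ be uniform among restrictions with $\ell$ free variables, $n_0\ge1$ zeros and $n_1\ge1$ ones. For every integer $r\ge1$,*
$$\mathbb P\big(\mathrm{DT}(f|_\rho)\ge r\big)\le\left(\frac{8w\ell}{\min(n_0,n_1)}\right)^r.$$

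*Proof.* Order the terms. Consider the decision tree that repeatedly takes the first term not yet falsified and queries all its free variables. It stops when that term is satisfied or no term remains.

If $\mathrm{DT}(f|_\rho)\ge r$, this tree has a path with at least $r$ queries. Take the first $r$ queries of the first such path. They fall into consecutive groups, belonging to terms $T_1,T_2,\dots$. Extend $\rho$ to $\rho'$ by giving each of these variables the value required by its group's term. For each variable, record its position in that term, its answer on the path, and whether it ends its group. There are at most $(4w)^r$ records.

The record and $\rho'$ determine $\rho$. Indeed, $T_1$ is the first term not falsified by $\rho'$, so the record identifies the first group. After we overwrite that group with its answers on the path, the first unfalsified term is $T_2$. Continuing in this way identifies all $r$ variables.

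Suppose that $\rho'$ has $j$ more ones than $\rho$. The number of such restrictions, divided by the number of possible $\rho$, is
$$\frac{\ell!}{(\ell-r)!}\cdot\frac{n_1!}{(n_1+j)!}\cdot\frac{n_0!}{(n_0+r-j)!}\le\left(\frac{\ell}{\min(n_0,n_1)}\right)^r.$$
Summing over the $r+1\le2^r$ values of $j$ proves the claim. □

In the next lemma, a *gate* is a width-two DNF of any length, or the negation of one. Its variables are circuit inputs and gates in lower layers. Such a gate can detect a collision on an arm, which keeps our gate count linear in $M$.

**Lemma A.2.** *Consider a circuit with $2M$ inputs, $S$ gates and $d$ layers. Let $x$ be uniform subject to $|x|=M$. Let $s\ge1$ be an integer, and assume that $m=\lfloor M/(512s)^d\rfloor\ge1$. There is a random process that reveals coordinates of $x$ and aborts with probability at most $S2^{-s}/m$. Given any history in which it does not abort:*

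1. *$x$ is uniform among the weight-$M$ completions of the revealed restriction;*
2. *$x$ has at least $m$ free zeros and at least $m$ free ones;*
3. *every gate, as a function on all completions of the restriction, has a decision tree of depth at most $s$.*

*Proof.* Put $m_i=\lfloor M/(512s)^i\rfloor$. After stage $i$ we maintain property 1, property 2 with $m_i$ in place of $m$, and property 3 for the inputs and the first $i$ layers. All three hold for $i=0$.

In stage $i+1$, choose uniformly $2m_{i+1}$ free zeros and $2m_{i+1}$ free ones of $x$. Leave these free, without disclosing which are which, and reveal the rest. By symmetry, the new restriction is uniform with $4m_{i+1}$ free variables and prescribed numbers of newly fixed zeros and ones. Each of those numbers is at least $m_i/2$. Property 1 is preserved, because every balanced completion is equally likely to produce the restriction.

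Before this stage, each gate in layer $i+1$ was a DNF of width $2s$ in the free inputs, or the negation of one. By Lemma A.1, its decision tree depth is now at least $r$ with probability at most
$$(128s\,m_{i+1}/m_i)^r\le4^{-r}.$$

For every gate in this layer whose depth exceeds $s$, follow an optimal tree on $x$ and reveal the queried coordinates. This makes the gate constant and preserves property 1. The expected number of coordinates revealed per gate is at most
$$\sum_{r>s}r4^{-r}\le2^{-s}.$$

Abort if these queries reveal more than $m_{i+1}$ coordinates in total. Otherwise, properties 2 and 3 hold for stage $i+1$. Markov's inequality, summed over the layers, bounds the probability of aborting by $S2^{-s}/m$. □

For the upper bound we use NOR gates of unbounded fan-in. They simulate AND, OR and NOT with a constant factor in depth and in the number of gates and inputs. A *$b$-lookup gate* computes an arbitrary function of at most $b$ bits.

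**Lemma A.3.** *Let $L$ be large. All prefix sums of $J\le2^L$ nonnegative integers of $O(L)$ bits can be computed:*

1. *in depth $O(L/\log L)$, with $J\,2^{O(L^{1/4}\log L)}$ NOR gates;*
2. *if $L<b\le2^L$, in depth $O(L/\log b)$, with $JL^{O(1)}$ NOR and $b$-lookup gates.*

*Proof.* Two $O(L)$-bit numbers can be added, subtracted or compared in constant depth with $L^{O(1)}$ gates, by carry lookahead.

To add $r\ge2$ numbers, cut them into digits of $g=\lceil\log r\rceil$ bits. Each column sum depends on $rg$ bits and occupies at most two digits. The sums of the even columns therefore concatenate into one number, and those of the odd columns into another. One further addition gives the total.

In case 1, take $r=\lceil L^{1/4}\rceil$ and compute the column sums by truth tables, each with $2^{O(rg)}$ gates. In case 2, take $r=\lfloor\sqrt b\rfloor$ and use lookup gates, since $rg\le b$. Both adders have constant depth.

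Place the inputs at the leaves of an $r$-ary tree, and compute subtree totals upwards. Going downwards, the prefix preceding a child is its parent's prefix plus the totals of its left siblings. This uses $O(J)$ adders in $O(L/\log r)$ levels. □

## B. Analysis of arbitrary CR protocols

We first express a protocol as a circuit and then prove Theorem 4.1.

Give independent seeds to $2M$ potential players, and let $x_j$ indicate that player $j$ is present. If $x$ is independent of the seeds and uniform subject to $|x|=M$, the execution has its true distribution.

Fix all seeds and availabilities. It suffices to prove both bounds with probability taken over $x$ alone. Extend the players' rule arbitrarily to any feedback histories on which it is undefined. The execution is then defined for every $x\in\{0,1\}^{2M}$, although the players always assume that their number is $M$.

Let $O_k(x)$ indicate that some present player names arm $k$. Let $F(x)$ indicate that some present player fails.

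**Lemma B.1.** *If $K\le2M$, then $O_1,\dots,O_K$ and $F$ are gates of a circuit, in the sense of Lemma A.2, with $3t+1$ layers and at most $16M2^{bt}$ gates.*

*Proof.* For a feedback history $u\in\{0,1\}^{bi}$, let $H_{j,u}$ indicate that player $j$ is present and has observed $u$. For the empty history, this is $x_j$. The pair $(j,u)$ determines the next pulled set $A(j,u)$ and its test sets $A_c(j,u)$.

Step $i+1$ is described by three layers:
$$C_k=\bigvee_{\substack{j\ne j',\ u,u'\\k\in A(j,u)\cap A(j',u')}}H_{j,u}\wedge H_{j',u'},$$
$$R_{j,u,c}=\bigvee_{\substack{k\in A_c(j,u)\\y_k(i+1)=1}}\neg C_k,$$
$$H_{j,uv}=H_{j,u}\wedge\bigwedge_{c=1}^b[R_{j,u,c}=v_c],\qquad v\in\{0,1\}^b.$$
Here $C_k$ says that at least two players pull $k$. When $H_{j,u}=1$, player $j$ is alone on a pulled arm $k$ exactly when $C_k=0$. Hence $R_{j,u,c}$ is its $c$th feedback bit. The last formula is the negation of an OR of literals, so it is a gate.

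In the final layer, $O_k$ is an OR over the final histories that name $k$. The gate $F$ is an OR over abstaining histories and over pairs of histories of distinct players that name the same arm.

There are at most $4M2^{bt}$ gates $H$, at most $2M2^{bt}$ gates $R$, and $K(t+1)+1$ others. □

*Proof of Theorem 4.1.* Apply Lemma A.2 with $d=3t+1\le4t$ and $s=100bt^2$. We have $512s\le(2bt)^{16}$, so the assumption on $M$ gives $m\ge1$ and
$$m\ge\tfrac12M(512s)^{-4t}.$$
The process aborts with probability at most
$$32\cdot2^{bt}(512s)^{4t}2^{-s}\le2^{-t},\tag{1}$$
because $5+bt+t+4t\log(51200bt^2)\le82bt^2\le s$.

Set $h=\lfloor m^2/(64s^2M)\rfloor$. Since
$$\frac{m^2}{64s^2M}\ge M(512s)^{-10t}\ge M(2bt)^{-160t}\ge1024\beta M$$
and $m\le M$, we obtain
$$h\ge512\beta M\ge1,\qquad K-M\le h/4,\qquad m\ge64s^2h.\tag{2}$$
From now on, condition on a history in which the process does not abort.

*Some player fails.* Suppose that $F(x)=0$. The decision tree of $F$ reads at most $s$ free coordinates of $x$. Changing all other free zeros to ones leaves $F=0$. By (2), the resulting input has at least $M+m-s>K$ players, who cannot all name distinct arms. Thus $F(x)=1$ whenever the process does not abort, and (1) proves the second claim.

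*Many players fail.* Define
$$Q(x)=|x|-\sum_kO_k(x).$$
At least $Q(x)$ players fail. Moreover, on every input,
$$Q(x)\ge\max(0,|x|-K).\tag{3}$$

Let $z$ be a uniform completion of the restriction with weight $M-h$. Choose uniformly two disjoint $h$-sets $U,V$ of its free zeros. Write $z+U$ for the input with the coordinates in $U$ changed to ones. Both $z+U$ and $z+V$ have the conditional distribution of $x$. Put
$$\Delta_k=O_k(z+U+V)-O_k(z+U)-O_k(z+V)+O_k(z).$$

Let $\pi(z)$ be the set of coordinates that the decision tree of $O_k$ reads on $z$. If $\pi(z)$ avoids $U\cup V$, then $\Delta_k=0$. Also, $\Delta_k=0$ if $\pi(z)\cup\pi(z+U)$ avoids $V$, and likewise with $U$ and $V$ exchanged. So $\Delta_k\ne0$ requires
$$\pi(z)\cap U\ne\varnothing\quad\text{and}\quad\big(\pi(z)\cup\pi(z+U)\big)\cap V\ne\varnothing,$$
or the same event with $U$ and $V$ exchanged.

Given $z$, the set $U$ is drawn from at least $m$ positions. The same holds for $V$ given $z$ and $U$. Each of the two events therefore has probability at most $(sh/m)(2sh/m)$. As $|\Delta_k|\le2$,
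$$\mathbb E|\Delta_k|\le8s^2h^2/m^2.$$

The term $|x|$ in $Q$ has zero second difference. Using (2), (3), $K\le2M$ and the definition of $h$, we get
$$
\begin{aligned}
2\,\mathbb EQ(x)&=\mathbb EQ(z+U+V)+\mathbb EQ(z)+\sum_k\mathbb E\Delta_k\\
&\ge h-(K-M)-16Ms^2h^2/m^2\ \ge\ h/2.
\end{aligned}
$$
The process avoids aborting with probability at least $1/2$. Removing the conditioning gives $Mp_f\ge h/8\ge\beta M$. □

## C. Analysis of CIRCUIT-CR

To send a bit, a designated listener pulls a single arm, and the sender pulls that arm exactly when the bit is one. The listener's reward is the complement of the bit. An absent sender is read as sending zero. This needs only OR feedback.

We first rank players within buckets, and then number them globally.

**Lemma C.1.** *Suppose that there are $J$ buckets of $2^h$ slots each, with $h\ge1$. Each slot holds at most one player, and each player knows its bucket and slot. On $K$ always-available arms, in $O(h^2\lceil J2^h/K\rceil)$ steps with OR feedback, every player learns its rank in its bucket. The player of rank one also learns the bucket's population.*

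*Proof.* Place a binary tree over the slots of each bucket. The *head* of a nonempty node is its leftmost player.

Going upwards, the heads of two siblings exchange their populations, using $h+1$ bits in each direction. An empty sibling is correctly read as having population zero. Each head learns the parent's population and whether it heads the parent.

Going downwards, the head of each node knows the number of players to the left of that node. If both children are nonempty, it sends this number plus the left child's population to the head of the right child. At the leaves, these numbers give the ranks.

Each level needs at most $J2^h$ channels, which we serve $K$ at a time. A player uses at most one channel per level, and never sends and listens at once. □

**Lemma C.2.** *Let $K$ be sufficiently large, put $L=\log K$, and assume that $\log b\le L^{1/4}$. On $K$ always-available arms there is a protocol with $b$-bit feedback and $O(L/(\log b+\log L))$ steps that has the following property. If it is run by an unknown number $n$ of players with $|n-K|\le K^{2/3}$, then with probability at least $1-K^{-2}$ they obtain the distinct numbers $0,\dots,n-1$. For $b=1$, OR feedback suffices.*

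*Proof.* Number the arms from zero. Choose $J=2^\nu$ such that
$$2^{L^{1/3}}\le B:=K/J<2\cdot2^{L^{1/3}}.$$
Put $W=\lceil B^{2/3}\rceil$ and $B_0=\lfloor B\rfloor-W$.

*Phase 1: temporary names.* At step $i$, every unnamed player pulls a uniformly random arm $k$. If rewarded, it takes the name $(i,k)$ and becomes idle. The names are distinct.

If $u$ players are unnamed, each remains so with probability at most $\min(u/K,2/3)$. Changing one choice changes the number $u'$ that remain by at most two. By the bounded differences inequality, except with probability $e^{-\Omega(K^{0.2})}$,
$$u'\le u\min(u/K,2/3)+K^{0.6}.$$
While $u\ge K^{0.8}$, this is at most $\min(2u^2/K,3u/4)$. After a constant number of steps, $2u/K\le1/2$. From then on, each step reduces this ratio to at most its square. So $u\le K^{0.8}$ after $O(\log L)$ steps. Another 25 steps name everyone, except with probability at most $K^{0.8}K^{-5}$. Let $R=O(\log L)$ be the fixed length of the phase.

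A player named $(i,k)$ joins bucket $k\bmod J$. Condition on the numbers named at each step, with total $n$. By symmetry, the sets of rewarding arms are independent uniform subsets of those sizes. The population $n_v$ of bucket $v$ is thus a sum of independent hypergeometric variables, with mean within 2 of $B$. Chernoff bounds apply to sampling without replacement. Except with probability $2Je^{-\Omega(B^{1/3})}=o(K^{-2})$, they give
$$e_v:=n_v-B_0\in[0,2W]\quad\text{for all }v.\tag{4}$$
The total failure probability is at most $K^{-2}$. The remaining phases are deterministic.

*Phase 2: local ranks.* Each bucket has at most $R\lceil B\rceil$ possible names, which serve as slots. Lemma C.1 ranks the players in $O(L^{2/3}\log L)$ steps. The player of rank one learns $e_v$. By (4), every rank up to $B/2$ is occupied in every bucket.

*Phase 3: the balancing flow.* Put $P_v=\sum_{u<v}e_u$. Regard each integer $z\in[P_v,P_{v+1})$ as a token originating in bucket $v$. At level $i\in\{0,\dots,\nu\}$, place this token in the bucket whose lowest $i$ bits are those of $z$, and whose other bits are those of $v$. Let $c_i(v)$ count the tokens in bucket $v$ at level $i$. Then
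$$c_0(v)=e_v,\qquad c_\nu(v)=\#\{0\le z<P_J:z\equiv v\pmod J\}.$$

Write $v=v'+v''$ with $v''=v\bmod2^i$. The tokens counted by $c_i(v)$ form one residue class modulo $2^i$ in $[P_{v'},P_{v'+2^i})$. This interval has length at most $2W\cdot2^i$. Hence
$$c_i(v)=\left\lceil\frac{P_{v'+2^i}-v''}{2^i}\right\rceil-\left\lceil\frac{P_{v'}-v''}{2^i}\right\rceil\le2W.\tag{5}$$

Let $v^{(i)}$ be $v$ with its $i$th lowest bit flipped, and set $f_i(v)=c_{i-1}(v)-c_i(v)$. Between levels $i-1$ and $i$, tokens move only within the pairs $\{v,v^{(i)}\}$. Therefore
$$f_i(v)=-f_i(v^{(i)}),\qquad|f_i(v)|\le2W.\tag{6}$$

The balancing circuit takes the bits of the $e_v$ as inputs. It has a separate output gate $[f_i(v)\ge y]$ for every $v$, every $1\le i\le\nu$ and every $1\le y\le2W$. We compute the prefix sums by case 1 of Lemma A.3 if $b\le L$, and by case 2 otherwise. By (5), the outputs then need constant additional depth and $JWL^{O(1)}$ gates. The depth is $O(L/(\log b+\log L))$. There are $o(JB)$ gates, even if each lookup gate is counted $b$ times.

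Fix an assignment of the gates to distinct pairs (bucket, rank), with ranks between 2 and $B/2$. Assign the $2W\nu=o(B)$ output gates of $v$ within bucket $v$. Each such pair is held by exactly one player, who *hosts* the gate. Reserve one arm for each NOR gate and one arm for each input of a lookup gate. This uses $o(K)$ arms.

Each layer is evaluated in one step. Its hosts pull only their reserved arms. Every holder of an input or earlier gate with value one pulls the reserved arms of all gates in this layer that the value feeds. A NOR host observes its gate's value. A lookup host observes the complements of its inputs through its $b$ tests.

*Phase 4: moving and ranking.* If the output $[f_i(v)\ge y]$ equals one, its host moves to bucket $v^{(i)}$ and takes a new slot labelled $(i,y)$. Every other player keeps its bucket and uses its rank as a slot. The occupied slots are distinct, and each bucket has $O(B)$ possible slots.

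By (6) and $n=JB_0+P_J$, the new population of bucket $v$ is
$$n_v-\sum_if_i(v)=B_0+c_\nu(v)=\#\{0\le z<n:z\equiv v\pmod J\}.$$
Apply Lemma C.1 again. The player of rank $r$ in bucket $v$ takes the number $v+(r-1)J$. These numbers are exactly $0,\dots,n-1$.

Outside Phase 3, the protocol uses $O(L^{2/3}\log L)$ steps. This is within the stated bound because $\log b\le L^{1/4}$. □

*Proof of Theorem 5.1.* Suppose that a $t$-step protocol has $p_f\le\delta$. By Theorem 4.1, either $\beta\le\delta$ or $\beta<1/M\le\delta$. In both cases,
$$170t\log(2bt)\ge\log(1/\delta).$$
If $t>\log(1/\delta)$, the claimed lower bound already holds. Otherwise, substituting $\log t\le\log\log(1/\delta)$ gives it.

For the upper bound, put $k_0=\lceil\delta^{-4}\rceil$. If $M<2k_0$, apply Lemma C.2 to all arms, and let each player name the arm with its number. The failure probability is at most $M^{-2}\le\delta$.

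If $M\ge2k_0$, partition the arms into cells with sizes in $[k_0,2k_0)$. Each player joins the cell of a uniformly random arm, and the cells run Lemma C.2 in parallel. In a cell of size $k$, a player with number $z<k$ names the cell's arm $z$. The others abstain.

Condition on a given player joining a cell of size $k$. The cell's population is $1+\mathrm{Bin}(M-1,k/M)$. By Chebyshev's inequality, it is within $k^{2/3}$ of $k$ except with probability $O(k^{-1/3})$. If it is, and the numbering succeeds, at most a fraction $k^{-1/3}$ of the cell's players fail. By symmetry,
$$p_f=O(k_0^{-1/3})\le\delta$$
for small enough $\delta_0$. In both cases, Lemma C.2 is used with $\log(1/\delta)\le L=O(\log(1/\delta))$. Its condition on $b$ therefore holds, and its duration is as claimed.

Finally, Lemma C.2 with $n=K=M$ separates all players in $O(\log M/\log\log M)$ steps. Conversely, a success probability of at least $2/3>2^{-t}$ forces $(2t)^{170t}>M$ by Theorem 4.1. This gives the matching lower bound. □

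## D. Analysis of per-arm feedback

*Proof of Theorem 5.2.* We elect a leader and let it seat the other players in stages. Since $M\ge1/\delta_0$, we may assume that $M$ is large.

*Election.* Each player becomes a candidate with probability $(\log M)^2/M$. Except with probability $e^{-\Omega(\log^2M)}$, there are between 1 and $2\log^2M$ candidates.

Associate a distinct arm with each unordered pair of distinct labels from $\{1,\dots,\lfloor\sqrt M\rfloor\}$. In each of six steps, every remaining candidate draws a uniform label $i$ and pulls all arms $\{i,j\}$. It withdraws if it sees both a one on some arm and a zero on an arm $\{i,j\}$ with $j<i$.

A candidate with the least label never withdraws. If its label is shared, it sees only zeros. Otherwise, it sees ones for all $j<i$. When all labels are distinct, every other candidate withdraws, since some label is unused. Each step has a repeated label with probability $O(\log^4M/\sqrt M)$. Thus exactly one leader remains, except with probability $o(M^{-2})$. The leader reserves one arm as its own seat.

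*Parameters.* Fix a sufficiently large constant integer $\ell_0$. Put $q=4\ell_0^2$ and $\ell_*=\lceil4\log M\rceil$. We simulate one step on $qM$ virtual arms by $q$ real steps.

A stage has a parameter $\ell\in[\ell_0,\ell_*]$. It requires that the number $u$ of unseated players satisfy
$$u\le qM/(4\ell^2).\tag{7}$$
This holds initially with $\ell=\ell_0$. Seated players other than the leader remain idle.

Form $\lfloor qM/\ell\rfloor$ disjoint blocks of $\ell$ virtual arms. Give each block a fixed public list of at most $2^\ell-1$ real arms. If $2^\ell>M$, every list contains all arms. Otherwise, put $a=\lceil M2^{-\ell/2}\rceil$ and choose the lists so that any $a$ lists together meet any set of $a$ arms. Such lists exist, because independent uniform entries violate this property with probability at most
$$\binom{qM}{a}\binom Ma\left(1-\frac aM\right)^{a(2^\ell-1)}\le\left(e^2q\,2^\ell e^{-2^{-\ell/2}(2^\ell-1)}\right)^a<1.$$

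*One stage.* A stage consists of three virtual steps.

1. Every unseated player pulls $\ell$ independent uniform blocks. If it is alone on any of them, it claims one such block.
2. Claimants pull their claimed blocks, while the leader pulls all virtual arms. The leader learns which blocks are claimed. It computes a maximal matching from these blocks to vacant seats on their lists.
3. Claimants pull their blocks again. The leader sends $\ell$ bits on each block, encoding either a position in its list or that the block is unmatched. Matched claimants are now seated.

By (7), the other players cover at most half of the blocks in step 1. So a given player fails to claim with probability at most $2^{-\ell}$. Changing one block choice changes the number of claimants by at most three, and there are at most $M\ell_*$ choices. By the bounded differences inequality, at most $u2^{-\ell}+M^{2/3}$ players fail to claim, except with probability $e^{-\Omega(M^{1/3}/\log M)}$.

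There are at least as many remaining vacancies as unmatched claimants. By maximality, no remaining vacancy is on an unmatched claimant's list. The property of the lists therefore leaves at most $M2^{-\ell/2}$ claimants unmatched.

Take $\ell'=\min(\lfloor2^{\ell/4}\rfloor,\ell_*)$ as the next parameter. The number of unseated players is now at most
$$2M2^{-\ell/2}+M^{2/3}\le3M/\ell'^2,\tag{8}$$
which preserves (7).

*Completion.* For any $x\ge2$, the parameter reaches at least $\min(x,\ell_*)$ after $O(\log^*x)$ stages. In a stage with $\ell=\ell_*$, every unseated player claims a block, except with probability at most $M^{-3}$. The lists are then complete, so all claimants are seated. Adding the failure probabilities proves the statement about all players.

For the statement about $p_f$, stop as soon as the next parameter is at least $1/\delta$, or after the stage with parameter $\ell_*$, whichever comes first. Unseated players abstain. This takes $O(\log^*(1/\delta))$ steps, and (8) gives $p_f\le3\delta^2+M^{-2}\le\delta$. □
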